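# Testing Conditional Symmetry about Unknown Centers in Grouped Data: Six Replicates and the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when conditional symmetry can be tested if the conditioning variable is discrete and every group has its own unknown center and shape. Six i.i.d. replicates per group identify symmetry whenever no characteristic function vanishes on an interval. Five do not: every finitely supported law on the rationals occurs in a population that is observationally equivalent to a fully symmetric one. For $n\ge2$ groups of $T$ replicates, with each law supported on an interval of length one, the minimax separation rate in average Wasserstein distance is of order one if $T\le5$, and of exact order $(\sqrt{T\log n}+\log n\log T)^{-1}$ if $T\ge6$. If the groups are $K$ categories with arbitrary unknown probabilities, then order $K^{10/11}$ observations are necessary and sufficient at any fixed small separation.

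**Keywords:** bispectrum; conditional symmetry; fixed effects; identification; minimax testing; $U$-statistic

**MSC:** 62G10; 62G20

**JEL:** C12; C14; C23

## 1. Introduction

Adaptive estimation and robust regression both rely on disturbances that are symmetric given the regressors (Bickel [1]; Carroll and Welsh [2]). Hirukawa and Sakudo [3], building on Fernandes, Mendes and Scaillet [4], test symmetry about a known center with a kernel $U$-statistic of degree two. For conditional symmetry they avoid the curse of dimensionality by testing the marginal law of a residual, and they ask when estimating the center is asymptotically free.

Marginal symmetry of residuals is weaker than conditional symmetry, because opposite asymmetries cancel on pooling. Moreover, the centers cannot be estimated consistently when each value of the regressor occurs only a few times. This paper asks whether conditional symmetry itself can be tested in that situation, and what the unknown centers cost.

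Earlier work falls into three groups.

1. One-sample tests allow a single unknown center. An example is the triples test of Randles *et al.* [5]; see [6] for comparisons.
2. Regression and panel tests typically link the conditional laws, through a parametric or smooth center or through a common error law (Zheng [7]; Neumeyer and Dette [8]; Galvao *et al.* [9]).
3. Characterization theorems recover one law, up to translation, from differences of three observations. These include Kovalenko's theorem (see [10]), Kotlarski's lemma [11] and uniqueness results for triple correlations [12]. Relatedly, Sharon and Xu [13] detect symmetries of one signal observed under unknown group actions.

We are not aware of an earlier identification threshold or minimax rate for symmetry when both center and shape vary freely across groups. For a discrete conditioning variable, this paper obtains both.

First, the least number of replicates that identifies conditional symmetry is exactly six, provided that no characteristic function vanishes on an interval. Sufficiency follows quickly from the classical characterizations. Necessity rests on an algebraic property of symmetric polynomials in five variables.

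Second, for laws of bounded width we find the minimax separation rate in Wasserstein distance, up to absolute constants, for all numbers of groups $n\ge2$ and all numbers of replicates $T$. For fixed $T\ge6$, unknown centers turn a polynomial rate into a logarithmic one.

Third, for the same laws and a regressor with $K$ categories, the sample complexity at a fixed small separation is of order $K^{10/11}$.

Section 2 reviews the bispectrum and defines the test statistic. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We use the following notation. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The set of laws symmetric about some point is $\mathcal S$. The set of laws supported on some interval of length one is $\mathcal P$. If $Y\sim F$, then $\varphi$ is its characteristic function and $F^\theta$ is the law of $2\theta-Y$. With $W$ the Wasserstein-1 distance, the asymmetry of $F\in\mathcal P$ is
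$$A(F):=\inf_{G\in\mathcal S}W(F,G)\le 1/2.$$
If $\mu$ is the mean of $F$, then
$$2A(F)\le W(F,F^\mu)\le4A(F).\tag{1}$$
The first inequality follows by taking $G=(F+F^\mu)/2$. For the second, a law $G$ symmetric about $\theta$ satisfies $|\mu-\theta|\le W(F,G)$ and $W(F,F^\theta)\le2W(F,G)$.

## 2. The Bispectrum and Symmetry: A Brief Review

For $j\ge1$ and i.i.d. $Y_1,\dots,Y_{2j+1}\sim F$, define the center-free vector
$$Z_j:=\Big(\sum_{l=1}^{j}(Y_l-Y_{2j+1}),\ \sum_{l=j+1}^{2j}(Y_l-Y_{2j+1})\Big).$$
The imaginary part of its characteristic function is
$$\beta_j(t,u):=\operatorname{Im}\{\varphi(t)^j\varphi(u)^j\varphi(-j(t+u))\}.$$
For $j=1$ the product in braces is the bispectrum. Given an independent copy $Z_j'$, put
$$h_j:=\tfrac12\{e^{-\|Z_j-Z_j'\|_1}-e^{-\|Z_j+Z_j'\|_1}\}.$$
The product formula for sines and the Cauchy characteristic function give
$$B_j(F):=Eh_j=\iint\frac{\beta_j(t,u)^2}{\pi^2(1+t^2)(1+u^2)}\,dt\,du\ \ge0.\tag{2}$$

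**Definition 1.** A law is *regular* if its characteristic function does not vanish identically on any open interval.

Every law with $Ee^{a|Y|}<\infty$ for some $a>0$ is regular, by analyticity. The next lemma restates the classical uniqueness argument of [10–12].

**Lemma 1.** *If $F\in\mathcal S$, then $B_j(F)=0$ for all $j$. If $F$ is regular and $B_1(F)=0$, then $F\in\mathcal S$.*

Thus the degree-six kernel $h_1$ plays the role for symmetry that Hoeffding's kernel [14] plays for independence.

Now consider independent observations $Y_{il}\sim F_i$, with $i\le n$ and $l\le T$. For $T\ge6$, let $J:=\lfloor(T-2)/4\rfloor$. In group $i$, compute $Z_1,\dots,Z_J$ from the first $2J+1$ observations and $Z_1',\dots,Z_J'$ from the next $2J+1$. Let $H_i:=J^{-1}\sum_{j\le J}h_j$, which has mean $\bar B_J(F_i):=J^{-1}\sum_{j\le J}B_j(F_i)$. The test rejects if
$$\sum_{i=1}^nH_i>\Big\{2\log(1/\alpha)\sum_{i=1}^nH_i^2\Big\}^{1/2}.\tag{3}$$
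It requires neither an estimated center nor a bandwidth sequence.

**Lemma 2.** *If every $F_i\in\mathcal S$, then (3) holds with probability at most $\alpha$. If $\alpha=1/8$ and $\sum_i\bar B_J(F_i)\ge4\sqrt n$, then it holds with probability at least $15/16$.*

## 3. Tests for Conditional Symmetry with Unknown Centers

### 3.1. The Number of Replicates That Identifies Symmetry

A *population* is a probability measure $\pi$ on laws. A group drawn from $\pi$ and observed $T$ times has distribution $P_{\pi,T}:=\int F^{\otimes T}\,d\pi(F)$. Call $\pi$ *symmetric* if $\pi(\mathcal S)=1$.

**Theorem 1.**

*(i) Suppose that $\pi_1$ is carried by regular laws and that $P_{\pi_1,6}=P_{\pi_0,6}$ for some symmetric $\pi_0$. Then $\pi_1$ is symmetric.*

*(ii) Let $F$ be any law with finite support in $\mathbb Q$. There exist a symmetric population $\pi_0$ and a population $\pi_1$ such that*
$$\pi_1(\{F\})>0\quad\text{and}\quad P_{\pi_1,5}=P_{\pi_0,5}.$$
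*Both are carried by translates of finitely many finitely supported laws, with weights decaying geometrically in the translation.*

*(iii) Without regularity, for every $T$ there exist a symmetric $\pi_0$ and a population with $\pi_1(\mathcal S)=0$ such that $P_{\pi_1,T}=P_{\pi_0,T}$.*

Part (ii) is the main assertion. Part (iii) adapts the familiar spectral-gap counterexamples to uniqueness [10,12].

Two-point laws suggest why five is special. Five draws that are not all equal split either 3–2 or 4–1. A fair coin supplies the first pattern, and spreading a point mass slightly to its two neighbors supplies the second. Six draws create a third pattern.

Discreteness is not the cause of the failure. The equality in (ii) survives convolution of every law with one symmetric density, and this leads to the following corollary.

**Corollary 1.** *Let $h:\mathbb R^5\to\mathbb R$ be bounded and measurable. Suppose that $\int h\,dF^{\otimes5}$ is nonnegative for every compactly supported $F$ with a density, and is zero when such an $F$ is symmetric. Then it is zero for every $F$ with a density.*

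In particular, an unbiased test of symmetry based on five observations has constant power over all densities. With six observations, the randomized test $\alpha+\min(\alpha,1-\alpha)h_1$ is strictly unbiased over regular laws.

### 3.2. The Minimax Separation Rate

For independent $Y_{il}\sim F_i\in\mathcal P$, with $i\le n$ and $l\le T$, consider
$$H_0:\ F_i\in\mathcal S\text{ for all }i,\qquad H_1(\rho):\ \frac1n\sum_{i=1}^nA(F_i)\ge\rho.$$
A test is *successful* if its worst-case type I and type II error probabilities sum to at most $1/4$. Let $\rho^*(n,T)$ be the infimum of those $\rho$ for which a successful test exists.

**Theorem 2.** *For all $n\ge2$,*
$$\rho^*(n,T)\asymp\begin{cases}1,&1\le T\le5,\\[6pt]\dfrac1{\sqrt{T\log n}+\log n\,\log T},&T\ge6.\end{cases}$$

Three remarks are in order.

First, the cost of unknown centers is large. If the group means were known, two replicates would give a bounded unbiased estimator of $\int\{F(x)-F^\mu(x)\}^2dx\ge2A(F)^2$. Separations of order $n^{-1/4}$ would then be detectable. With unknown centers and fixed $T\ge6$, the best rate is $1/\log n$.

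Second, the proof shows that test (3) is rate-optimal for $6\le T\le\log n$. For long panels we use a different test, based on the polynomial approximation method of Lepski, Nemirovski and Spokoiny [15] and Cai and Low [16]. The rate $(T\log n)^{-1/2}$ also arises in estimating a population of binomial parameters [17].

Third, the lower bound for $T\ge6$ uses uniformly bounded $C^\infty$ densities, with all observations in $[-1,1]$. It does not depend on atoms or on remote centers.

The factor $\log T$ comes from the following stability inequality.

**Proposition 1.** *For all $F\in\mathcal P$, integers $J\ge1$ and real $\Omega\ge1$,*
$$A(F)\le\frac C\Omega+CJ^2\Omega\exp\Big\{\frac{C\Omega}{\log(2J)}\Big\}\bar B_J(F)^{1/8}.$$

### 3.3. Extension to Random Group Sizes

Let $(X_l,Y_l)$, $l\le N$, be i.i.d. The regressor takes values $k\in\{1,\dots,K\}$ with arbitrary unknown probabilities $p_k$, and $Y$ has law $F_k\in\mathcal P$ given $X=k$. Let $N^*(K,\varepsilon)$ be the least $N$ that admits a successful test of conditional symmetry against $\sum_kp_kA(F_k)\ge\varepsilon$.

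**Theorem 3.** *There is $\varepsilon_0>0$ such that, for all $K\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$cK^{10/11}\le N^*(K,\varepsilon)\le e^{C/\varepsilon}K^{10/11}.$$

Conditional symmetry can therefore be tested even when most categories are never observed. The dependence on $K$ is sharp; no optimality in $\varepsilon$ is claimed. The lower bound combines Theorem 1(ii) with the device of heavy and light cells, which Canonne *et al.* [18] use to obtain the exponent $6/7$ for conditional independence.

## 4. Conclusions

For regular laws and i.i.d. replicates, conditional symmetry with unrestricted centers and shapes becomes identifiable at exactly six observations per group. For laws of bounded width, this threshold also governs minimax testing and produces the exponent $10/11$ for a categorical regressor. Above the threshold, Theorem 2 gives the exact order of the detectable asymmetry. Continuous regressors and dependence within groups are not treated here.

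## Appendix A. Proofs

### A.1. Proofs of Lemmas 1 and 2

**Lemma 1.** The functions $\beta_j$ are invariant under translation of $F$. A law symmetric about zero has real $\varphi$, which proves the first claim.

If $B_1(F)=0$, then $\beta_1\equiv0$ by continuity. Near zero, the continuous unimodular function $\varphi/\bar\varphi$ is then multiplicative, so it equals $e^{2i\theta t}$ for some $\theta$. After a translation, $\varphi$ is real on some $[-R,R]$.

Let $R<x<2R$. The zero set of $\varphi$ is closed and nowhere dense, so some $t\in(x-R,R)$ has $\varphi(t)\varphi(x-t)\ne0$. Then $\beta_1(t,x-t)=0$ forces $\varphi(x)$ to be real. Iteration shows that $\varphi$ is real everywhere. ∎

**Lemma 2.** Reflecting the first $2J+1$ observations of a group about its center changes $H_i$ to $-H_i$. Under the null, the signs of the $H_i$ are therefore independent and fair given their moduli. Hoeffding's inequality gives the level.

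For the power, $|H_i|\le1/2$ bounds the right side of (3) by $1.1\sqrt n$, and $\operatorname{Var}(\sum H_i)\le n/4$. Chebyshev's inequality completes the proof. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

**Proof of (i).** By (2), $\int B_1\,d\pi_1=\int B_1\,d\pi_0=0$. Apply Lemma 1.

**Proof of (ii).** After an affine change of variable, $F$ is supported on the nonnegative integers. For a finitely supported law $G$ on $\mathbb Z$, let
$$\langle G\rangle:=\prod_{j=1}^5\sum_kG(\{k\})z_j^k$$
be the generating function of $G^{\otimes5}$. Note that $\langle G*G'\rangle=\langle G\rangle\langle G'\rangle$.

Let $\mathbb S$ be the real span of the $\langle G\rangle$ with $G$ symmetric, and let $\mathbb S_+$ be the set of their nonnegative combinations. Convolution preserves symmetry, so $\mathbb S$ is an algebra. It contains $z:=z_1\cdots z_5=\langle\delta_1\rangle$ and $z^{-1}$. Put
$$u:=(z+1)/2,\qquad v:=(z-1)/2,$$
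so that $u-v=1$ and $u^2-v^2=z$.

*Step 1: Relations for two-point laws.* For $|x|\le1$, let
$$P(x):=\Big\langle\frac{1-x}2\delta_0+\frac{1+x}2\delta_1\Big\rangle.$$
This is a quintic in $x$, with $P(1)=z$ and $P(-1)=1$. With $s:=1-x^2$, it can therefore be written as
$$P(x)=u+a_1s+a_2s^2+x(v+b_1s+b_2s^2),\tag{A1}$$
where $a_1,a_2,b_1,b_2$ are polynomials in $z_1,\dots,z_5$. Since $P(0)\in\mathbb S$, we have $a_1+a_2\in\mathbb S$. Define the $\mathbb S$-module
$$\mathbb M:=\mathbb S+\mathbb Sa_1+\mathbb Sb_1+\mathbb Sb_2.$$

The convolution of a two-point law with its mirror image is symmetric. Hence
$$P(x)P(-x)=(u+a_1s+a_2s^2)^2-(1-s)(v+b_1s+b_2s^2)^2$$
lies in $\mathbb S$ for all $s\in[0,1]$. By interpolation, so do its coefficients. Those of $s,s^2,s^4,s^5$ give
$$ua_1-vb_1\in\mathbb S,\qquad a_1^2-b_1^2\in\mathbb M,\qquad a_1^2+2b_1b_2\in\mathbb M,\qquad b_2^2\in\mathbb S.\tag{A2}$$

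*Step 2: Reduction of $F$ to two-point laws.* Work modulo $\mathbb M$. Multiplying the first relation in (A2) by $a_1$, $b_1$ and $b_2$ gives
$$ua_1^2\equiv va_1b_1,\qquad ua_1b_1\equiv vb_1^2,\qquad ua_1b_2\equiv vb_1b_2.$$
Thus $u^2a_1^2\equiv v^2b_1^2\equiv v^2a_1^2$. Since $u^2-v^2$ is invertible in $\mathbb S$, it follows that $a_1^2\equiv0$. By (A2), $b_1^2\equiv b_1b_2\equiv b_2^2\equiv0$, and then $ua_1b_1\equiv ua_1b_2\equiv0$. Consequently
$$u\,\mathbb M\cdot\mathbb M\subset\mathbb M.$$

The elementary symmetric polynomials in $z_1,\dots,z_5$ are linear combinations of values of $P$, so they lie in $\mathbb M$. Since $\langle F\rangle$ is a polynomial in them, $u^k\langle F\rangle\in\mathbb M$ for some $k\ge0$.

Let $\mathcal X:=\{\pm1/3,\pm2/3\}$. Modulo $\mathbb S$, (A1) gives
$$P(x)+P(-x)\equiv2s(1-s)a_1,\qquad P(x)-P(-x)\equiv2x(b_1s+b_2s^2).$$
Hence $a_1,b_1,b_2$ are, modulo $\mathbb S$, real combinations of the $P(x)$ with $x\in\mathcal X$. In particular,
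$$a_1\equiv c_0\sum_{x\in\mathcal X}P(x),\qquad b_1\equiv\sum_{x\in\mathcal X}d_xP(x)\pmod{\mathbb S},\tag{A3}$$
with $c_0>0$ and real $d_x$. It also follows that there are $\sigma_x\in\mathbb S$ with
$$u^k\langle F\rangle+\sum_{x\in\mathcal X}\sigma_xP(x)\in\mathbb S.\tag{A4}$$

*Step 3: Making the weights positive.* By (A2) and (A3),
$$\sum_{x\in\mathcal X}(c_0u-d_xv)P(x)\in\mathbb S.\tag{A5}$$
For $0<\lambda<1$, let $\Gamma:=\sum_{l\in\mathbb Z}\lambda^{|l|}z^l$, regarded as a finite measure on $\mathbb Z^5$. The coefficient of $z^l$ in $w_x:=(c_0u-d_xv)\Gamma$ is
$$\tfrac12\{(c_0+d_x)\lambda^{|l|}+(c_0-d_x)\lambda^{|l-1|}\}.$$
For $\lambda$ close to one, this is positive for all $l$ and $x$. Rescale $\Gamma$ so that the constant coefficient of each $w_x$ is at least one.

Choose $\sigma\in\mathbb S_+$ such that $\sigma+\sigma_x\in\mathbb S_+$ for all $x\in\mathcal X$. Then
$$Q:=u^k\langle F\rangle+\sum_{x\in\mathcal X}\{\sigma(w_x-1)+(\sigma+\sigma_x)\}P(x)$$
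is a nonnegative mixture of fifth powers of laws, and it gives $F$ weight at least $2^{-k}$.

By (A4) and (A5), $Q\in\mathbb S+\Gamma\mathbb S$. So $Q=Q_+-Q_-$, where $Q_\pm$ are nonnegative mixtures of fifth powers of symmetric laws. Dividing $Q+Q_-=Q_+$ by its total mass gives $\pi_1$ and $\pi_0$. The only infinite sum is the geometric series of translations $\Gamma$, which proves the last assertion.

**Proof of (iii).** Let $g$ be an even density whose Fourier transform is supported on $[-1,1]$. Put $\Omega:=T+2$ and $f_\gamma(y):=g(y)\{1+\cos(\Omega y-\gamma)\}$. Translate $f_\gamma$ by a random center with density $g$. The density of $T$ replicates is
$$\int\Big[g(\theta)\prod_jg(y_j-\theta)\Big]\prod_j\{1+\cos(\Omega y_j-\Omega\theta-\gamma)\}\,d\theta.$$
As a function of $\theta$, the bracket has spectrum in $[-T-1,T+1]$. The other factor is a trigonometric polynomial in $\Omega\theta+\gamma$, so only its constant term contributes. The integral therefore does not depend on $\gamma$.

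The density $f_0$ is even. The characteristic function of $f_{\pi/2}$ is real near zero, so zero is its only possible center. Since $f_{\pi/2}$ is not even, it is asymmetric. ∎

**Proof of Corollary 1.** Convolve every law in (ii) with the uniform law $U_\delta$ on $[-\delta,\delta]$. The mean of $h$ is zero under the resulting symmetric population, and hence under the other population. By nonnegativity, it is zero at $F*U_\delta$. Such laws are dense in total variation among laws with a density. ∎

### A.3. Proof of Proposition 1

Translate $F$ to have mean zero. Its support is then in $[-1,1]$, and $|\varphi(t)-1|\le t^2/8$. Define
$$L(t):=-\log|\varphi(t)|,\qquad\delta(R):=\sup_{|x|\le R}|\operatorname{Im}\varphi(x)|,\qquad\eta:=\max_{j\le J}\max_{t,u\in[0,\Omega]}|\beta_j(t,u)|.$$

We use the classical logarithmic integral [19]. The function $e^{i\zeta}\varphi(\zeta)$ is analytic and bounded by one in the upper half-plane. At $\zeta=iy$ it is at least $e^{-y}$, by Jensen's inequality. The Poisson inequality for its log-modulus gives $\int_{\mathbb R}L(t)(t^2+y^2)^{-1}dt\le\pi$. Letting $y\downarrow0$,
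$$\int_0^\infty L(t)\,t^{-2}\,dt\le2.\tag{A6}$$

Let $j\le J$, $t,u\in[0,R]$ and $R\le\Omega$. Put $x:=j(t+u)$ and $w:=\varphi(t)^j\varphi(u)^j$. Then $|\operatorname{Im}w|\le2j\delta(R)$ and $|\operatorname{Im}\{\varphi(x)\bar w\}|\le\eta$. When $w\neq0$, taking imaginary parts in $\varphi(x)|w|^2=\{\varphi(x)\bar w\}w$ gives
$$|\operatorname{Im}\varphi(x)|\le e^{j\{L(t)+L(u)\}}\{\eta+2j\delta(R)\}.\tag{A7}$$

*Step 1: Low frequencies.* For $R\le1/2$, (A7) with $j=1$ and $t=u$ yields
$$\delta(2R)\le\frac{\eta+2\delta(R)}{1-R^2/4}.$$
Iterating from $R=2^{-k}$ and using $\delta(R)\le R^2/8$ gives $\delta(1)\le C(2^{-k}+2^k\eta)$. Hence $\delta(1)\le C\sqrt\eta$.

*Step 2: Propagation by the bispectrum.* Let $1\le R\le\Omega$ and $R\le x\le3R/2$. By (A6), $\int_0^RL\le2R^2$. So some $t\in[x-R,R]$ satisfies $L(t)+L(x-t)\le8R$. By (A7),
$$\delta(3R/2)\le e^{8R}\{\eta+2\delta(R)\}.$$
On iteration the exponents form a geometric series. Therefore
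$$\delta(R)\le Ce^{CR}\sqrt\eta\qquad(0<R\le\Omega).\tag{A8}$$

*Step 3: Propagation from a good scale.* Suppose that $J\ge2$, and put $\Lambda:=\frac12\log J$. By Fubini's theorem and (A6),
$$\int_0^\infty\Big(R^{-2}\int_0^RL\Big)\frac{dR}R\le1.$$
Hence some $R\in[\Omega/J,\Omega/\sqrt J]$ satisfies $\int_0^RL\le R^2/\Lambda$.

For $x\in[R,\Omega]$, let $j:=\lceil x/R\rceil\le J$, so that $x/j\in[R/2,R]$. Some $t\in[0,x/j]$ has $L(t)+L(x/j-t)\le4R/\Lambda$. Since $jR\le2\Omega$, (A7) gives $\delta(\Omega)\le e^{8\Omega/\Lambda}\{\eta+2J\delta(R)\}$. Together with (A8),
$$\delta(\Omega)\le CJ\exp\{C\Omega/\log(2J)\}\sqrt\eta.\tag{A9}$$
For $J=1$ this is (A8).

*Step 4: Conversion of distances.* In the dual formula for $W(F,F^0)$ it suffices to use 1-Lipschitz functions $\ell$ supported on $[-2,2]$. By Plancherel and Cauchy–Schwarz, $\|\hat\ell\|_1\le C$.

Fix a density with finite first moment and spectrum in $[-1,1]$, and rescale it by $1/\Omega$. Convolution with it changes $\ell$ uniformly by at most $C/\Omega$. Fourier inversion and (1) then give
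$$A(F)\le C/\Omega+C\delta(\Omega).$$

Finally, $\beta_j$ is $j$-Lipschitz in each argument. So for some $j\le J$, $|\beta_j|\ge\eta/2$ on a square of side $\eta/(2J)$ centered in $[0,\Omega]^2$. By (2), $\bar B_J(F)\ge c\eta^4/(J^3\Omega^4)$. Substituting this in (A9) completes the proof. ∎

### A.4. Proof of Theorem 2

The upper bound for long panels needs one more lemma. Write $\|\nu\|$ for the total variation norm.

**Lemma A1.** *Consider $M$ i.i.d. variables with mean $\mu$ and values in an interval of length two. Let $1\le D\le M/2$ be an integer. There is a signed measure $\nu$, computed from these variables and supported within an absolute distance $\kappa$ of their convex hull, such that:*

*(a) $E\|\nu\|^2\le C^D$, and $|E\int f\,d\nu|\le2\sup|f|$ for bounded measurable $f$;*

*(b) for every 1-Lipschitz $\ell$, the estimator $\int\ell\,d\nu$ of $\ell(\mu)$ has absolute bias at most $C/\sqrt{MD}$ and mean squared error at most $C^D/M$.*

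#### A.4.1. Proof of Lemma A1

Jackson's operator [20] is a positive linear map $\mathcal J$ from $C[-1,1]$ to polynomials of degree at most $D$. It preserves constants and satisfies $\|f-\mathcal Jf\|_\infty\le C\operatorname{Lip}(f)/D$.

Write $\mathcal Jf(x)=\sum_{r=0}^Dc_r(f)x^r$. A polynomial of degree $D$ bounded by one on $[-1,1]$ has coefficients bounded by $3^D$. Thus each $c_r$ is a signed measure of norm at most $3^D$.

Let $\tilde\mu$ be the mean of $\lfloor M/2\rfloor$ of the variables. From the others, form $D$ disjoint blocks of size $\lfloor M/(2D)\rfloor$, with means $V_1,\dots,V_D$. Put $w:=\kappa\sqrt{D/M}$ and $\zeta:=(\mu-\tilde\mu)/w$. By Hoeffding's inequality, an absolute constant $\kappa\ge2$ ensures $E\zeta^{2D}\le14^{-2D}$. Define
$$\int f\,d\nu:=\sum_{r=0}^Dc_r\{f(\tilde\mu+w\,\cdot)\}\prod_{l=1}^r\frac{V_l-\tilde\mu}w.$$
Then $\nu$ has total mass one and is supported on $[\tilde\mu-w,\tilde\mu+w]$.

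Given $\tilde\mu$, the factors are independent, with mean $\zeta$ and second moment at most $1+\zeta^2$. Hence
$$E\|\nu\|^2\le(D+1)^29^DE(1+\zeta^2)^D\le C^D.$$
The conditional mean of $\int f\,d\nu$ is $\mathcal J\{f(\tilde\mu+w\,\cdot)\}(\zeta)$. Its modulus is at most $\sup|f|$ if $|\zeta|\le1$, and at most $(7|\zeta|)^D\sup|f|$ otherwise. Since $E(7|\zeta|)^D\le2^{-D}$, (a) follows.

For (b), subtract the constant $\ell(\tilde\mu)$. The conditional bias is at most $Cw/D$ if $|\zeta|\le1$, and at most $w(7|\zeta|)^D$ otherwise. This gives the bias bound. The mean squared error bound follows from $|\int\ell\,d\nu-\ell(\mu)|\le w\|\nu\|+|\tilde\mu-\mu|$. ∎

#### A.4.2. Upper Bounds

Always $\rho^*\le1/2$, so let $T\ge6$. The empirical law $\hat F$ of a group satisfies $E|A(\hat F)-A(F)|\le EW(\hat F,F)\le T^{-1/2}$. Markov's inequality gives $\rho^*\le C/\sqrt T$, which suffices for bounded $n$. We may therefore assume that $n$ exceeds an absolute constant.

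*Case $T\le(\log n)^2$.* Take $\Omega:=c\log n\log T$, with $c$ so small that the exponential in Proposition 1 is at most $n^{1/32}$. If $\sum_i\bar B_J(F_i)<4\sqrt n$, then Jensen's inequality gives
$$\frac1n\sum_iA(F_i)\le\frac C\Omega+CJ^2\Omega\,n^{1/32-1/16}\le\frac C\Omega.$$
By Lemma 2, test (3) with $\alpha=1/8$ shows that $\rho^*\le C/(\log n\log T)$.

*Case $T\ge\log n$.* Put $M:=\lfloor T/2\rfloor$ and $D:=\lfloor c\log n\rfloor$, with $c$ small. Consider one group, with law $F$ and mean $\mu$. Let $\nu$ be the measure of Lemma A1 for its first $M$ observations.

For each $(x,\theta)$, apply Lemma A1 to the variables $\mathbf 1\{Y\le x\}-\mathbf 1\{2\theta-Y\le x\}$ from the next $M$ observations. Call the resulting measure $\nu_{x,\theta}$. Define
$$a(\theta):=\int_{|x-\theta|\le1+\kappa}|F(x)-F^\theta(x)|\,dx,\qquad\hat a(\theta):=\int_{|x-\theta|\le1+\kappa}\int|y|\,d\nu_{x,\theta}(y)\,dx.$$
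By (b), uniformly in $\theta$, the estimator $\hat a(\theta)$ of $a(\theta)$ has absolute bias at most $C/\sqrt{MD}$ and mean squared error at most $C^D/M$.

On the support of $\nu$, $a(\theta)$ equals the 2-Lipschitz function $W(F,F^\theta)$. Thus
$$\int\hat a\,d\nu=\int W(F,F^\theta)\,d\nu(\theta)+\int(\hat a-a)\,d\nu.$$
Part (b) applies to the first term. Because $\hat a$ and $\nu$ are independent, part (a) bounds the absolute mean of the second term by $2\sup|E\hat a-a|$. Its second moment is at most $E\|\nu\|^2\sup_\theta E\{\hat a(\theta)-a(\theta)\}^2$.

Hence $\int\hat a\,d\nu$ estimates $W(F,F^\mu)$ with absolute bias at most $C/\sqrt{TD}$ and variance at most $C^D/T\le\sqrt n/T$. The average over the $n$ groups has root mean squared error at most $C/\sqrt{T\log n}$. By (1) and Markov's inequality, thresholding this average gives $\rho^*\le C/\sqrt{T\log n}$.

The two bounds together give the stated rate. Indeed, $\sqrt{T\log n}\le\log n\log T$ when $T<\log n$, and $\log n\log T\le C\sqrt{T\log n}$ when $T>(\log n)^2$. Between these ranges both bounds apply.

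#### A.4.3. Lower Bound for $T\ge6$

We approximate the example of Theorem 1(iii) by compactly supported densities. The envelope is a convolution of uniform densities, as in Ingham's construction [21].

*Step 1: The envelope.* Let $m_0$ be a large absolute integer, and put
$$m:=\lceil\log n\rceil+m_0,\qquad M:=m+\lceil\log T\rceil,\qquad r:=\lceil m/T\rceil,\qquad\lambda:=\frac1{8e\log T}.$$
For $l\le M$, let $a_l:=e\lambda/\max(l,r)$. Since $M/r\le2T$,
$$\sum_la_l\le e\lambda\{1+\log(2T)\}\le1/4.$$

Fix an even $C^\infty$ density $\psi_0$ supported on $[-1/4,1/4]$. Convolve it with the uniform densities on $[-a_l,a_l]$, $l\le M$. The result is a density on $[-1/2,1/2]$, so its $L^2$ norm is at least one. Let $\psi$ be its $L^2$ normalization.

Let $\xi$ have the symmetric density $|\hat\psi|^2/(2\pi)$. This density is at most
$$|\hat\psi_0(t)|^2\prod_{l\le M}\min\{1,(a_lt)^{-2}\}.\tag{A10}$$
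When $\lambda|t|\ge r$, the product is at most $\exp\{-2\min(\lfloor\lambda|t|\rfloor,M)\}$. Let $\xi'$ be $\xi$ conditioned on $|\xi|\le M/\lambda$. It follows that
$$\Pr(|\xi|>M/\lambda)\le Ce^{-2M},\qquad E\big(\xi'^2e^{\lambda|\xi'|}\big)\le Ce^r.\tag{A11}$$

Take $s:=\min(\lambda,\sqrt{m/T})$. By symmetry and (A11),
$$(Ee^{s\xi'})^{T+1}\le(1+Cs^2e^r)^{T+1}\le e^{Cm}.$$
The last step uses $r=1$ and $s^2T\le m$ if $T\ge m$, and $rT\le2m$ otherwise.

Set $\Omega:=C_1(\sqrt{Tm}+m\log T)$, with $C_1$ large. Then $\Omega\ge2M/\lambda$. For independent copies of $\xi'$, Chernoff's bound gives
$$\Pr(|\xi_0'+\dots+\xi_T'|>\Omega/2)\le2e^{-2m}.\tag{A12}$$

*Step 2: The hypotheses.* For $\gamma\in\{0,\pi/2\}$, let $f_\gamma$ be the density proportional to $\psi(y)^2\{1+\cos(\Omega y-\gamma)\}$. The density $f_0$ is even.

By (A10), $\psi$, $\psi'$ and $\psi''$ have bounded $L^2$ norms. Let $Y$ have density $f_{\pi/2}$, law $F$ and mean $\mu$. Two integrations by parts give
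$$\mu=O(\Omega^{-2}),\qquad E\sin\Omega Y=\tfrac12+O(\Omega^{-2}).$$
The 1-Lipschitz function $\Omega^{-1}\sin\Omega(y-\mu)$ is odd about $\mu$. Using it in the dual formula for $W(F,F^\mu)$, (1) gives $A(F)\ge c/\Omega$.

Independently in each group, let $Y_j=X_j-X_0$ for $j\le T$. Here $X_0$ has density $\psi^2$, the variables $X_1,\dots,X_T$ have density $f_\gamma$, and all are independent. For $\gamma=0$ this is a mixture over $H_0$. For $\gamma=\pi/2$ it is a mixture over $H_1(c/\Omega)$.

*Step 3: The two mixtures are close.* Let $\psi_1$ be the $L^2$ normalization of the part of $\psi$ with spectrum in $[-M/\lambda,M/\lambda]$. The Fourier transform of $\psi_1^2$ vanishes for $|t|\ge\Omega$. Hence $\psi_1(y)^2\{1+\cos(\Omega y-\gamma)\}$ is a probability density.

By (A11), $\|\psi-\psi_1\|_2^2\le Ce^{-2M}$. Replacing $\psi$ by $\psi_1$ therefore changes the joint law of all the variables by squared Hellinger distance at most $Cn(T+1)e^{-2M}\le Cne^{-2m}$.

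Put $\Psi(x_0,\dots,x_T):=\prod_j\psi_1(x_j)$. After the replacement, the observations of one group have density
$$q_\gamma(y)=\int|\Psi(\theta,y_1+\theta,\dots,y_T+\theta)|^2\prod_{j=1}^T\{1+\cos(\Omega y_j+\Omega\theta-\gamma)\}\,d\theta.$$
Split $\Psi=\Psi^{\rm lo}+\Psi^{\rm hi}$ in the Fourier domain, according to whether the sum of the $T+1$ frequencies has modulus at most $\Omega/2$. Define $q_\gamma^{\rm lo}$ and $q_\gamma^{\rm hi}$ by the same formula. The triangle inequality in $L^2$ gives
$$\big|\sqrt{q_\gamma}-\sqrt{q_\gamma^{\rm lo}}\big|\le\sqrt{q_\gamma^{\rm hi}}.$$

For almost every $y$, the Fourier transform in $\theta$ of $|\Psi^{\rm lo}(\theta,y_1+\theta,\dots,y_T+\theta)|^2$ vanishes outside $(-\Omega,\Omega)$. As in Theorem 1(iii), $q_\gamma^{\rm lo}$ does not depend on $\gamma$.

The spectrum of $\Psi^{\rm hi}$ lies in $[-\Omega/2,\Omega/2]^{T+1}$. So the Fourier transform of $|\Psi^{\rm hi}|^2$ vanishes whenever some coordinate equals $\pm\Omega$. Expanding the product of cosines and using Plancherel and (A12),
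$$\int q_\gamma^{\rm hi}=\|\Psi^{\rm hi}\|_2^2\le2e^{-2m}.$$

Thus $\int(\sqrt{q_0}-\sqrt{q_{\pi/2}})^2\le8e^{-2m}$. The two original mixtures are therefore at squared Hellinger distance at most $Cne^{-2m}\le Ce^{-2m_0}$. For large $m_0$ no test is successful. Since $m\asymp\log n$, this proves the bound $\rho^*\ge c/\Omega$ in the required form.

#### A.4.4. Lower Bound for $T\le5$

Apply Theorem 1(ii) to an asymmetric $F$, and rescale so that both populations are carried by $\mathcal P$. Put $\bar a:=\int A\,d\pi_1>0$.

Drawing the $F_i$ independently from $\pi_0$ or from $\pi_1$ gives the same law of the data. For all large $n$, the draws from $\pi_1$ satisfy $H_1(\bar a/2)$ with probability at least $1/2$. A successful test would then reject with probability both at most $1/4$ and at least $3/8$, which is impossible. For bounded $n$, use $\rho^*(n,T)\ge\rho^*(n,6)\ge c$. ∎

### A.5. Proof of Theorem 3

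*Upper bound.* Divide the observations of each category into disjoint sets of six, discarding any remainder. Apply (3) to these sets, with $J=1$ and $\alpha=1/8$. Lemma 2 gives the level conditionally on the regressors.

Under the alternative, the set $\mathcal K:=\{k:A(F_k)\ge\varepsilon/2\}$ has probability at least $\varepsilon/2$. Proposition 1, with $\Omega$ a large multiple of $1/\varepsilon$, gives $B_1(F_k)\ge b:=e^{-C/\varepsilon}$ on $\mathcal K$.

Let $V$ count the sets of six that come from $\mathcal K$. By Lemma 2, the conditional power is at least $15/16$ when $bV\ge4\sqrt N$. Changing one regressor changes $V$ by at most one, so $\operatorname{Var}V\le N$ by the Efron–Stein inequality. By Chebyshev's inequality, it suffices to show that $EV\ge8\sqrt N/b$.

Define the convex function $\chi(x):=x^6$ for $0\le x\le1$ and $\chi(x):=6x-5$ for $x>1$. For $N\ge24$,
$$E\lfloor\operatorname{Bin}(N,p)/6\rfloor\ge c\chi(Np).$$
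For $Np\le12$ this follows from the probability of exactly six successes. For $Np>12$ it follows from $\lfloor x/6\rfloor\ge(x-5)/6$ for integers $x$. Jensen's inequality now gives
$$EV\ge cK\chi\{N\varepsilon/(2K)\}\ge c\min\{(N\varepsilon)^6/K^5,\ N\varepsilon\}.$$
This exceeds $8\sqrt N/b$ once $N\ge e^{C/\varepsilon}K^{10/11}$, with $C$ large enough.

*Lower bound.* Take $\pi_0,\pi_1,\bar a$ from A.4.4, and put $\varepsilon_0:=\bar a/6$. Define a symmetric population $\pi_*$ on $\mathcal P$ as follows. Draw a law from $(\pi_0+\pi_1)/2$, and average it with its reflection about the midpoint of its range. Then
$$P_{\pi_s,r}\le2^{r+1}P_{\pi_*,r}\qquad(s=0,1;\ r\ge1).\tag{A13}$$

Let $\lambda:=c_1K^{-1/11}$, with $c_1$ small. Under prior $s\in\{0,1\}$, generate the categories independently:

- With probability $\lambda$, a category has intensity $1$ and a law drawn from $\pi_*$.
- Otherwise, it has intensity $\lambda$ and a law drawn from $\pi_s$.

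Each category receives a Poisson number of observations, with mean equal to its intensity. On the event of $r$ observations, the law $Q_s$ of one category is
$$\frac{\lambda e^{-1}}{r!}P_{\pi_*,r}+\frac{(1-\lambda)e^{-\lambda}\lambda^r}{r!}P_{\pi_s,r}.$$
These measures agree for $r\le5$. By (A13), the squared Hellinger distance between $Q_0$ and $Q_1$ is at most
$$\int\frac{(dQ_0-dQ_1)^2}{dQ_0+dQ_1}\le\sum_{r\ge6}\frac{e\,4^{r+1}\lambda^{2r-1}}{r!}\le C\lambda^{11}.$$
The total variation distance for all $K$ categories is therefore at most $(CK\lambda^{11})^{1/2}\le1/4$.

Let $p_k$ be the normalized intensities. Given the parameters and the total count, the randomly ordered observations are i.i.d. from the model of Section 3.3. Prior $0$ is carried by the null.

As $K\to\infty$, Chebyshev's inequality shows that the following hold with probability tending to one. The total count is at least $K\lambda/2$, and the total intensity is at most $3K\lambda$. Under prior $1$, the intensity-weighted sum of the $A(F_k)$ is at least $K\lambda\bar a/2$, so that $\sum_kp_kA(F_k)\ge\varepsilon_0$.

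A successful test with $N\le K\lambda/2$ would thus distinguish the two priors with total error at most $1/4+o(1)$. This contradicts the total variation bound. Hence $N^*\ge cK^{10/11}$ for large $K$. Decreasing $c$ covers the remaining $K$, since $N^*\ge1$. ∎

## References

1. Bickel, P.J. On adaptive estimation. *Ann. Stat.* **1982**, *10*, 647–671.
2. Carroll, R.J.; Welsh, A.H. A note on asymmetry and robustness in linear regression. *Am. Stat.* **1988**, *42*, 285–287.
3. Hirukawa, M.; Sakudo, M. Testing symmetry of unknown densities via smoothing with the generalized gamma kernels. *Econometrics* **2016**, *4*, 28.
4. Fernandes, M.; Mendes, E.F.; Scaillet, O. Testing for symmetry and conditional symmetry using asymmetric kernels. *Ann. Inst. Stat. Math.* **2015**, *67*, 649–671.
5. Randles, R.H.; Fligner, M.A.; Policello, G.E.; Wolfe, D.A. An asymptotically distribution-free test for symmetry versus asymmetry. *J. Am. Stat. Assoc.* **1980**, *75*, 168–172.
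6. Milošević, B.; Obradović, M. Comparison of efficiencies of symmetry tests around unknown center. arXiv:1710.10261, 2017.
7. Zheng, J.X. Consistent specification testing for conditional symmetry. *Econom. Theory* **1998**, *14*, 139–149.
8. Neumeyer, N.; Dette, H. Testing for symmetric error distribution in nonparametric regression models. *Stat. Sin.* **2007**, *17*, 775–795.
9. Galvao, A.F.; Montes-Rojas, G.; Sosa-Escudero, W.; Wang, L. Tests for skewness and kurtosis in the one-way error component model. *J. Multivar. Anal.* **2013**, *122*, 35–52.
10. Kagan, A.M.; Linnik, Y.V.; Rao, C.R. *Characterization Problems in Mathematical Statistics*; Wiley: New York, NY, USA, 1973.
11. Kotlarski, I. On characterizing the gamma and the normal distribution. *Pac. J. Math.* **1967**, *20*, 69–76.
12. Jaming, P.; Kolountzakis, M.N. Reconstruction of functions from their triple correlations. *N. Y. J. Math.* **2003**, *9*, 149–164.
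13. Sharon, N.; Xu, S. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872, 2026.
14. Hoeffding, W. A non-parametric test of independence. *Ann. Math. Stat.* **1948**, *19*, 546–557.
15. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
16. Cai, T.T.; Low, M.G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* **2011**, *39*, 1012–1041.
17. Vinayak, R.K.; Kong, W.; Valiant, G.; Kakade, S. Maximum likelihood estimation for learning populations of parameters. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.
18. Canonne, C.L.; Diakonikolas, I.; Kane, D.M.; Stewart, A. Testing conditional independence of discrete distributions. In *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.
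19. Koosis, P. *The Logarithmic Integral I*; Cambridge University Press: Cambridge, UK, 1988.
20. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
21. Ingham, A.E. A note on Fourier transforms. *J. Lond. Math. Soc.* **1934**, *9*, 29–32.
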